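# Truthful Sequential Blocked Matching with Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential blocked matching (SBM) model of Bishop, Chan, Mandal and Tran-Thanh. A planner matches $n$ strategic agents to $s\ge n$ services over $T$ time steps using only their rankings, and each match blocks a service for up to $\tilde D$ steps. The existing policies for this model are only approximately truthful.

We show that the best possible distortion is $\Theta(\min\{n,\sqrt{s+n\tilde D}\})$, and that an exactly truthful randomised policy attains it. We also find the optimal order when the minimum delay is prescribed. For $T\ge 4n\tilde D$, an explicit deterministic truthful policy attains the bound above. With bounded delays, this improves the deterministic guarantee from $O(s)$ to $O(\sqrt s)$. For short horizons, we determine the deterministic distortion up to a factor polylogarithmic in $\tilde D$. These results correct two earlier claims: no policy has distortion $O(\sqrt s)$ for unrestricted delays, and randomisation gives no asymptotic advantage over long horizons. Finally, under bandit feedback we obtain logarithmic approximate regret, and no agent gains more than one unit of expected reward by misreporting.

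## 1 Introduction

Many services that are allocated without money, such as shared computers and laboratory equipment, can be reused only after a delay. A planner who allocates them must decide who is served and when. Typically the planner sees only rankings, and agents will misreport these if doing so earns them a better schedule.

Bishop et al. [BCMT22] introduced SBM to model this situation. Their main policy, repeated random serial dictatorship (`RRSD`), is stated to have distortion $O(\sqrt s)$ and asymptotic incentive ratio $1-1/e$. A deterministic variant is stated to have distortion $O(s)$. They observe that running a truthful one-shot mechanism at every step is not truthful, and they suggest that distortion must be traded against truthfulness.

We show that, up to constant factors, there is no such trade-off.

**Table 1.** Results for offline SBM with delays in $\{1,\dots,\tilde D\}$. The quantity $\Psi$ is defined in Theorem 4.

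| Policy | Horizon | Distortion | Incentive ratio |
|---|---|---|---|
| Any (*lower bound*) | any | $\Omega(\min\{n,\sqrt{s+n\tilde D}\})$ | any |
| `DSD`, randomised | any | $O(\min\{n,\sqrt{s+n\tilde D}\})$ | 1 |
| `CSD`, deterministic | $T\ge4n\tilde D$ | $O(\min\{n,\sqrt{s+n\tilde D}\})$ | 1 |
| Any deterministic (*lower bound*) | $T\le n\tilde D/16$ | $\Omega(\Psi)$ | any |
| `CSD`, deterministic | $T\le n\tilde D/16$ | $O(\Psi\log^4(2\tilde D))$ | 1 |

### 1.1 Main Contributions

**Optimal Truthful Policies.** Suppose that all delays lie between $d$ and $\tilde D$. Our main result (Theorems 1 and 2) is that the optimal distortion is
$$\Theta\left(\min\left\{n,\ \sqrt{\frac{(s+n\tilde D)\log(2\min\{d,s\})}{d}}\right\}\right).$$
The lower bound holds for all policies, and the upper bound is attained by a universally truthful one.

The $O(\sqrt s)$ guarantee of [BCMT22, Theorem 4] therefore cannot hold in the generality stated. For $n=s=\tilde D$, every policy has distortion $\Omega(s)$ when $d=1$, and $\Omega(\sqrt{s\log s})$ even when all delays are equal. The earlier proof applies a one-shot bound for unit-sum rewards to the rescaled rewards $\mu_{ij}/D_{ij}$, which need not sum to one. Our policy achieves $O(\sqrt s)$ whenever any policy can. In contrast, `RRSD` can have distortion $\Omega(s^{2/3})$ even in that range (Proposition 1).

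**Deterministic Policies.** Theorem 3 shows that deterministic truthful policies match randomised ones over long horizons. Hence the $\Omega(s)$ bound of [BCMT22, Theorem 1] fails for bounded delays and large $T$. The pigeonhole step in its proof counts the matches of several services as though they were a single service. Theorem 4 shows that a separation does hold over short horizons.

**Bandit Feedback.** Combining our policy with the explore-then-commit scheme of [BCMT22] gives a bound of one on exact incentive-compatible regret (Theorem 5). The earlier bound was logarithmic and concerned a $(1-1/e)$-approximate notion.

### 1.2 Related Work

We know of no improvement to the SBM bounds since [BCMT22], whose theorem numbers we quote from the arXiv version. Our arguments draw on three neighbouring areas.

**Ordinal Matching and Distortion.** For a single round with $n=s$, the optimal distortion is $\Theta(\sqrt n)$ with randomisation [FFZ14] and $\Theta(n^2)$ without it [ABFV21]. For additive agents and sufficiently many goods it is $n$ [HS21]. Our lower bounds combine the indistinguishable groups of [FFZ14], the common first choice of [ABFV21], and the nested uniform valuations of [HS21]. Our upper bounds follow [FFZ14] in bounding the optimal value destroyed by earlier picks, and [BCH+15] in mixing with a uniform lottery. Recent work on $b$-matching [CGH26] considers stochastic values, whereas ours are worst-case. None of these models includes blocking.

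**Serial Dictatorships.** Serial dictatorships with quotas are known to be truthful [HL15], and serial dictatorship with multiplied capacities has been analysed for metric costs [CFF+16]. Our contribution is a choice of quotas, capacities and time shares that is optimal under blocking.

**Blocking Bandits and Scheduling.** With one agent, SBM is the blocking bandit problem [BSSS19], from which we take the frequency bound on the optimum. Rounding periods to powers of two is a standard device in pinwheel scheduling [HMR+89].

## 2 Preliminaries

There are agents $N=\{1,\dots,n\}$ and services $S=\{1,\dots,s\}$, with $n\le s$. Agent $i$ has private rewards $\mu_{ij}\ge0$ with $\sum_j\mu_{ij}=1$. We write $\mu_i(A)=\sum_{j\in A}\mu_{ij}$.

At each of $T$ steps, the planner gives each agent at most one service and each service to at most one agent. If $i$ receives $j$ at step $t$, then $j$ cannot be used again before step $t+D_{ij}$. The delays are public integers with
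$$1\le d\le D_{ij}\le\tilde D\le T.$$
The last inequality loses nothing, since any delay above $T$ can be replaced by $T$. Taking $d=1$ gives the model of [BCMT22].

The utility $\mathrm W_i(M)$ of agent $i$ in a feasible matching sequence $M$ is the sum of her rewards. The social welfare is $\mathrm{SW}(M)=\sum_i\mathrm W_i(M)$. Let $M^*$ maximise it, and put $\mathrm{OPT}=\mathrm{SW}(M^*)$.

In the offline setting, each agent reports one linear ordering of $S$. A *policy* maps the reports and $D$ to a possibly random feasible sequence. An ordering is *consistent* with $\mu_i$ if rewards are non-increasing along it.

**Definition 1.** For given $n,s,d,\tilde D,T$, the *distortion* of a policy is the supremum of $\mathrm{OPT}/\mathbb E[\mathrm{SW}]$ over all delays, rewards and consistent reports.

**Definition 2.** A deterministic policy is *truthful* if, whatever the others report, every consistent report maximises an agent's utility. A randomised policy is *universally truthful* if it is a lottery over truthful policies that does not depend on the reports.

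The *incentive ratio* is the worst-case ratio of an agent's expected utility from a consistent report to that from her best report. Both notions in Definition 2 give incentive ratio one.

Throughout, we write
$$Q=s+n\tilde D,\qquad L=1+\lfloor\log_2\min\{d,s\}\rfloor,\qquad \rho=\sqrt{QL/d},\qquad \Phi=\min\{n,\rho\}.$$
Note that $\Phi\le\min\{n,\sqrt Q\}$, with equality when $d=1$. We often use $\lfloor x\rfloor\ge x/2$ and $\lceil x\rceil\le2x$ for $x\ge1$.

Our lower-bound instances contain ties. These can be removed, without changing the reports, by mixing each $\mu_i$ with an arbitrarily small amount of a unit-sum vector that strictly decreases along her report.

## 3 The Offline SBM Setting

We begin with lower bounds. We then reduce scheduling to a family of allocation problems, and use the reduction to build our policies. All proofs appear in Appendix A.

### 3.1 Lower Bounds on Distortion

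The first bound hides a few valuable agents in groups that report identical rankings. The other agents contribute little, because their rewards are either spread thinly or concentrated on one slow service.

**Theorem 1.** *Every policy has distortion at least $\Phi/208$. This holds even if the delays depend only on the service.*

`RRSD` does not attain this bound. It visits the agents in uniformly random order. Each agent goes down her ranking and books each service at the earliest feasible step, repeatedly, until she cannot book it again. One slow agent can therefore block many valuable services.

**Proposition 1.** *Let $b\ge2$, $n=b^2$, $s=b^3$, $d=1$, $\tilde D=b$ and $T\ge b^3$. Then $\Phi\le\sqrt{2s}$, but `RRSD` has distortion at least $s^{2/3}/4$.*

### 3.2 Constructing Truthful Policies from Allocations

For an integer $b$, let $S_i^b=\{j:D_{ij}\le b\}$. A *$b$-allocation* is a tuple of disjoint bundles $A_i\subseteq S_i^b$ with $|A_i|\le b$. Its *value* is $\sum_i\mu_i(A_i)$.

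We *play* a $b$-allocation in $b$ steps by giving each agent her services one at a time, in index order. The same allocation can be played repeatedly without pause, since each service recurs after exactly $b$ steps. A *frame* is one play followed by $b$ idle steps. All services are free after a frame, so consecutive frames may use different allocations.

Let $K=\lceil\log_2(\tilde D/d)\rceil$. For $0\le k\le K$, define
$$b_k=\min\{2^kd,\tilde D\},\qquad \Lambda_k=1+\lfloor\log_2\min\{b_k,s\}\rfloor,\qquad \gamma_k=\frac1{(k+1)(k+2)}.$$
Then
$$b_k>2^{k-1}d,\qquad \Lambda_k\le(k+1)L,\qquad \sum_k\gamma_k\le1.\tag{1}$$
Let $V_k$ be the largest value of a $b_k$-allocation.

**Lemma 1.** $\displaystyle\mathrm{OPT}\le\sum_{k=0}^K\frac{4T}{b_k}V_k$.

When $\Phi=n$, it suffices to serve one agent at a time.

**Lemma 2.** *Let $w\le T$ be a power of two. There is a deterministic truthful rule that serves agent $i$ alone for $w$ steps, starting with all services free, and gives her utility at least $\frac{w}{4T}\mathrm W_i(M^*)$.*

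### 3.3 A Randomised Policy with Optimal Distortion

The planner cannot tell whether an agent's reward lies in one service or in many. A small quota serves the second kind of agent poorly, while a large quota lets her take too much from the first kind. We handle all quota sizes in a single allocation by letting agents with smaller quotas choose earlier.

The *doubling draw* with parameters $k$ and $0<p\le 1/(2\Lambda_k)$ works as follows.

1. Each agent independently draws a level. Each $\ell\in\{0,\dots,\Lambda_k-1\}$ has probability $p$, and the remaining probability goes to level $\infty$.
2. The agents of finite level are visited by increasing level, with ties broken by index.
3. An agent $i$ of level $\ell$ receives her $2^\ell$ highest-ranked untaken services in $S_i^{b_k}$, or all of them if fewer remain.

Since $2^\ell\le b_k$, the result is a $b_k$-allocation.

**Lemma 3.** *Under consistent reports, the doubling draw has expected value at least $p(V_k-4np\Lambda_k)$.*

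We can now define *doubling serial dictatorship* (`DSD`). If $\rho\ge n$, it applies Lemma 2 to a uniformly random agent, with $w$ the largest power of two not exceeding $T$. If $\rho<n$, it selects one of the following branches.

- With probability $1/2$, it gives the agents uniformly random disjoint bundles of size $u=\min\{\tilde D,\lfloor s/n\rfloor\}$. It plays this $\tilde D$-allocation $\lfloor T/\tilde D\rfloor$ times.
- For each $k\le K$, with probability $\gamma_k/2$, it performs the doubling draw with $p=p_k=1/(40\gamma_k\rho)$. It plays the result $\lfloor T/b_k\rfloor$ times.
- With the remaining probability, it matches nobody.

The additive loss in Lemma 3 enters Lemma 1 divided by $b_k$, which grows geometrically. This is why the number of delay scales does not appear in the distortion.

**Theorem 2.** *`DSD` is universally truthful and has distortion at most $640\,\Phi$.*

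### 3.4 Deterministic Policies

A deterministic planner can share time instead of drawing lots. Our policy, *copy serial dictatorship* (`CSD`), runs one *market* for each pair $(k,\ell)$ with $0\le\ell<\Lambda_k$.

Market $(k,\ell)$ has a time budget $\tau>0$ and a target $x>0$. Put
$$y=\min\{x,\tau/(2b_k)\},\qquad m=\lfloor y\rfloor.$$
If $m=0$, the market is skipped. Otherwise, it makes $m$ copies of every service. In index order, each agent $i$ takes one copy of each of her $2^\ell$ highest-ranked services in $S_i^{b_k}$ that have a copy left. If fewer are left, she takes one copy of each.

For each $c\le m$, the $c$-th copies handed out form a $b_k$-allocation. The outcome can therefore be played in $m$ frames. The market plays it $\lfloor\tau/(2b_km)\rfloor$ times.

The markets run consecutively, with budgets summing to at most $T/2$. The last $\lceil T/2\rceil$ steps form a closing phase, which replaces the uniform branch of `DSD`. Appendices A.6–A.8 specify this phase and the parameters. Like `DSD`, the policy falls back on Lemma 2 when the horizon is long and the target distortion is $n$.

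**Theorem 3.**

*(i) If $T\ge4n\tilde D$, then `CSD` is deterministic and truthful, runs in time polynomial in $n,s,T$, and has distortion*
$$O\big(\min\{n,L\sqrt{Q/d}\}\big)\subseteq O\big(\min\{n,\sqrt{s+n\tilde D}\}\big).$$

*(ii) There is an absolute constant $c_0$ such that, if $T\ge c_0\tilde DQns\log(2s)$, some deterministic truthful policy has distortion $O(\Phi)$.*

By Theorem 1, part (i) is optimal for bounded $d$, and part (ii) is optimal for every $d$. The next theorem treats short horizons.

**Theorem 4.** *Let $d=1$ and $T\le n\tilde D/16$. Put*
$$Q_T=n\tilde D(1+s/T),\qquad \Psi=\min\{n,\sqrt{Q_T}\}+Q_T/T.$$
*Every deterministic policy has distortion $\Omega(\Psi)$. With suitable parameters, `CSD` is truthful and has distortion $O(\Psi\log^4(2\tilde D))$.*

Thus, when $n\tilde D\le s=o(n^2)$, a horizon of order $n\tilde D$ is both necessary and sufficient for deterministic distortion $O(\sqrt s)$. For $n=s$ and $\tilde D=1$, Theorem 4 gives $\Theta(n/\sqrt T+n^2/T^2)$. This interpolates between the one-shot bounds of [ABFV21] and [FFZ14].

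## 4 SBM with Bandit Feedback

In the online model of [BCMT22], the agents do not know $\mu$. Matching $i$ to $j$ gives her an independent reward in $[0,1]$ with mean $\mu_{ij}$, and agents report at every step. A truthful agent is *mean-based*: she ranks services by her empirical mean rewards. As in that work, the planner knows $\Delta_{\min}=\min_{i,\,j\ne j'}|\mu_{ij}-\mu_{ij'}|>0$.

The *dynamic $\alpha$-regret* is $\alpha\,\mathrm{OPT}$ minus the expected welfare under truthful reporting. An agent's *$1$-IC regret* is the most she can add to her expected total reward by changing her reporting strategy while the others remain truthful.

Let $H=\lceil2\ln(2Tsn)/\Delta_{\min}^2\rceil$ and $T_0=2QH$. During the first $T_0$ steps, our policy ignores the reports and matches every agent–service pair $H$ times. It then reads the reports once and runs `DSD` on the remaining horizon.

**Theorem 5.** *Suppose $T\ge T_0+\tilde D$, and let $\alpha=1/(640\Phi)$. This policy has dynamic $\alpha$-regret at most $\alpha n(T_0+1)$, and every agent has $1$-IC regret at most $1$.*

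## 5 Conclusions and Future Work

We have determined the optimal distortion of offline SBM up to an absolute constant, and shown that exact truthfulness does not change its order.

Some gaps remain for deterministic policies. The explicit policy of Theorem 3(i) may lose a factor $\sqrt L$ when the minimum delay is large. Theorem 4 leaves a polylogarithmic gap, and we have not resolved the transition between $T=n\tilde D/16$ and $T=4n\tilde D$. It would also be interesting to know whether truthful policies are optimal for each fixed delay matrix.

## A Proofs

### A.1 Proof of Theorem 1

If $s\le3$, then $\Phi\le3$ and there is nothing to prove. Otherwise, set
$$\lambda=\min\{n,\ 1+\lfloor\log_2d\rfloor,\ \lfloor\tfrac12\log_2s\rfloor\},\quad r=\sqrt{Q\lambda/d},\quad m=\min\{n,\lceil r\rceil\},\quad g=\lfloor n/m\rfloor.$$
Since $Q/d\ge n\ge\lambda\ge1$, we have $m\ge\sqrt{n\lambda}\ge\lambda$. Hence $g\le\sqrt n\le\sqrt s$, and so $g2^\lambda\le s$. Moreover, either $\lambda=n$, in which case $m=n$, or $\lambda\ge L/4$. In both cases $m\ge\Phi/2$.

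**The instance.** Choose a service $z$ and disjoint blocks $B_1,\dots,B_g\subseteq S\setminus\{z\}$, each of size $2^\lambda-1$. Service $z$ has delay $\tilde D$, and all other services have delay $d$.

Form $g$ disjoint groups of $m$ agents. Every agent ranks $z$ first. The members of group $a$ share one ranking, in which $B_a$ immediately follows $z$.

In each group, give the types $1,\dots,\lambda$ to distinct members chosen uniformly at random. An agent of type $\ell$ has reward $2^{-\ell}$ for each of her first $2^\ell$ services.

Call all other agents ordinary. If they all put reward one on $z$, their total utility is at most $2T/\tilde D$. If they all have uniform rewards, it is at most $nT/s$. Choose the option with the smaller bound, so that their total utility is at most $3nT/Q$. All these rewards are consistent with the same fixed reports.

**The optimum.** Give each agent of type $\ell$ the services in positions $2^{\ell-1}+1,\dots,2^\ell$ of her ranking. Since $2^{\ell-1}\le d$, this is a $d$-allocation, and its value is $g\lambda/2$. Thus $\mathrm{OPT}\ge Tg\lambda/(4d)$ for every placement of the types.

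**The policy.** The output is independent of the placement, and each service is matched at most $2T/d$ times. The agent holding a given type is uniform in her group. She therefore receives each service at most $2T/(dm)$ times in expectation, and her expected utility is at most $2T/(dm)$. Averaging over placements gives
$$\frac{\mathbb E[\mathrm{SW}]}{Tg\lambda/(4d)}\le\frac8m+\frac{12n}{gr^2}\le\frac8m+\frac{24m}{r^2}\le\frac{104}m,$$
where we used $g\ge n/(2m)$ and $m\le2r$. Some placement therefore forces distortion at least $m/104\ge\Phi/208$. ∎

### A.2 Proof of Proposition 1

Here $Q=2s$, so $\Phi\le\sqrt{2s}$. Call agents $1,\dots,b$ special. Special agent $i$ has reward one for service $i$, and all her delays are one. Every other agent is ordinary: she has uniform rewards, reports $1\succ2\succ\dots\succ s$, and has all delays equal to $b$. Clearly $\mathrm{OPT}\ge bT$.

A given special agent precedes all ordinary agents with probability $1/(b^2-b+1)$. In that case she books her own service at every step. Such agents contribute at most $2T/b$ in expectation.

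The first ordinary agent books the $r$-th remaining service of $\{1,\dots,b\}$ at steps $r,r+b,r+2b,\dots$. These services are then unavailable to others from step $b$ onwards. Later special agents thus contribute at most $b^2\le T/b$ in total.

The ordinary agents contribute at most $nT/s=T/b$. Hence $\mathbb E[\mathrm{SW}]\le4T/b$, and the distortion is at least $b^2/4$. ∎

### A.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $C_{ij}$ count the matches of $i$ to $j$ in $M^*$. The intervals during which a given service is occupied are disjoint and lie in $\{1,\dots,T+\tilde D-1\}$. Therefore
$$\sum_jC_{ij}\le T,\qquad\sum_iC_{ij}D_{ij}\le2T.\tag{2}$$
Assign each pair $(i,j)$ to the least $k$ with $D_{ij}\le b_k$. For this $k$ we have $D_{ij}>b_k/2$.

Fix $k$. Put $f_{ij}=C_{ij}b_k/(4T)$ on the pairs assigned to $k$, and $f_{ij}=0$ elsewhere. By (2), $\sum_if_{ij}\le1$ and $\sum_jf_{ij}\le b_k$. The incidence matrix of a bipartite graph is totally unimodular, so $f$ is a convex combination of $b_k$-allocations. Hence $\sum_{i,j}\mu_{ij}f_{ij}\le V_k$. Multiplying by $4T/b_k$ and summing over $k$ proves the claim. ∎

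*Proof of Lemma 2.* Let $P_j=\min\{w,2^{1+\lfloor\log_2D_{ij}\rfloor}\}$. This is a power of two with $P_j\le2D_{ij}$, and either $P_j>D_{ij}$ or $P_j=w$.

Create $w/P_j$ tokens for each service $j$. The agent receives her $\lceil w/2\rceil$ highest-ranked tokens, or all of them if there are fewer. Each token will become one match. The tokens on offer do not depend on her report, so the rule is truthful.

If $w=1$, there is just one token to schedule. Suppose $w\ge2$, so that every $P_j\ge2$. The fully taken services satisfy $\sum1/P_j\le1/2$, and at most one service is partly taken. Thus $\sum1/P_j\le1$ over all services used.

Process these services by increasing $P_j$, giving each a residue class modulo $P_j$ that is disjoint from the earlier classes. This is possible because the earlier classes are unions of classes modulo $P_j$ and have total density below one. Place the tokens of $j$ at steps in its class. Each service is then used only once or at gaps of at least $P_j>D_{ij}$, so the schedule is feasible.

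Let $A$ be a prefix of a consistent report. The number of tokens received from $A$ is
$$\min\Big\{\lceil w/2\rceil,\sum_{j\in A}\frac w{P_j}\Big\}\ge\frac w2\min\Big\{1,\sum_{j\in A}\frac1{D_{ij}}\Big\}.$$
By (2), $M^*$ matches $i$ into $A$ at most $2T\min\{1,\sum_{j\in A}1/D_{ij}\}$ times. Since $\mu_i$ is a non-negative combination of indicators of prefixes, the bound follows. ∎

### A.4 Proof of Lemma 3

Fix a $b_k$-allocation of value $V_k$, and sort each bundle by decreasing reward. For $0\le\ell<\Lambda_k$, let $O_{i\ell}$ consist of the services in positions $2^\ell,\dots,2^{\ell+1}-1$ of agent $i$'s bundle. These sets are pairwise disjoint and cover the bundles. Since rewards sum to one,
$$|O_{i\ell}|\le2^\ell,\qquad\mu_{ij}\le2^{-\ell}\quad\text{for all }j\in O_{i\ell}.\tag{3}$$
Put $V_{k\ell}=\sum_i\mu_i(O_{i\ell})$. Then $V_k=\sum_\ell V_{k\ell}$ and $V_{k\ell}\le n$.

Let $h_i$ be the level of agent $i$. View the draw as a sequence of turns $(\ell,i)$ in lexicographic order, where $i$ chooses at turn $(\ell,i)$ exactly when $h_i=\ell$. Let $Z_\ell$ be the set of services taken by agents of level at most $\ell$. Then
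$$\mathbb E|Z_\ell|\le np\sum_{t\le\ell}2^t\le np\,2^{\ell+1}.$$

Once the other agents' levels are fixed, the set taken before turn $(\ell,i)$ is the same whether $h_i=\ell$ or $h_i=\infty$. Call this set $Y_{i\ell}$. It is a function of the other agents' levels, so it is independent of $h_i$. When $h_i=\infty$, it is contained in $Z_\ell$. As $\Pr[h_i=\infty]\ge1/2$, we obtain
$$\Pr[j\in Y_{i\ell}]\le2\Pr[j\in Z_\ell].$$

If $h_i=\ell$, then $O_{i\ell}\setminus Y_{i\ell}$ is available to agent $i$ and fits within her quota. Her bundle is worth at least as much as this set. By (3) and disjointness, the expected value of the draw is at least
$$p\sum_\ell\sum_i\sum_{j\in O_{i\ell}}\mu_{ij}\big(1-2\Pr[j\in Z_\ell]\big)\ \ge\ p\sum_\ell\big(V_{k\ell}-2^{1-\ell}\,\mathbb E|Z_\ell|\big)\ \ge\ p(V_k-4np\Lambda_k).\qquad∎$$

### A.5 Proof of Theorem 2

If $\rho\ge n$, then $w>T/2$. Lemma 2 gives universal truthfulness and $\mathbb E[\mathrm{SW}]\ge\mathrm{OPT}/(8n)$. Assume from now on that $\rho<n$.

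**The draws are well defined.** For $k\le K$, we have $\rho>\rho^2/n\ge\tilde DL/d>2^{k-1}L$. By (1),
$$p_k\Lambda_k\le\frac{(k+1)^2(k+2)}{20\cdot2^k}\le\frac12,$$
since $(k+1)^2(k+2)2^{-k}$ attains its maximum of $10$ at $k=3$.

**Truthfulness.** Fix all random choices. The uniform and empty branches ignore the reports. In a doubling draw, an agent chooses at most once. Her report affects neither her quota, nor the services available to her, nor the number of plays. A consistent report therefore maximises her utility.

**Distortion.** We have
$$\frac u{\tilde D}\ge\min\Big\{1,\frac s{2n\tilde D}\Big\}\ge\frac s{2Q}.\tag{4}$$
The uniform allocation has expected value $nu/s$, so its branch has expected welfare at least $Tn/(4Q)$. Writing $U_k$ for the expected value of draw $k$, we get
$$\mathbb E[\mathrm{SW}]\ge\frac{Tn}{8Q}+\sum_k\frac{\gamma_kT}{4b_k}U_k.\tag{5}$$
Lemmas 1 and 3 give
$$\mathrm{OPT}\le\sum_k\frac{4T}{b_k}\Big(\frac{U_k}{p_k}+4np_k\Lambda_k\Big)=640\rho\sum_k\frac{\gamma_kT}{4b_k}U_k+\frac{2Tn}{5\rho}\sum_k\frac{\Lambda_k}{\gamma_kb_k}.$$
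By (1),
$$\sum_k\frac{\Lambda_k}{\gamma_kb_k}\le\frac{2L}d\sum_{k\ge0}\frac{(k+1)^2(k+2)}{2^k}=\frac{128L}d=\frac{128\rho^2}Q.$$
The last term in the bound on $\mathrm{OPT}$ is thus at most $52\rho Tn/Q\le640\rho\cdot Tn/(8Q)$. Comparing with (5) gives $\mathrm{OPT}\le640\rho\,\mathbb E[\mathrm{SW}]$. ∎

### A.6 The Components of `CSD`

We keep the notation $O_{i\ell}$ and $V_{k\ell}$ from Appendix A.4.

**Lemma 4.** *Market $(k,\ell)$ is truthful, uses at most $\tau$ steps, and leaves all services free. Under consistent reports, its welfare $X_{k\ell}$ satisfies*
$$\frac T{b_k}V_{k\ell}\le\frac{4Tx}\tau X_{k\ell}+\frac{2Tn}{b_ky}.$$
*The last term may be omitted if $y\ge n$.*

*Proof.* An agent's quota, her available services and the number of plays do not depend on her report. Hence the market is truthful. The claims about timing hold by construction.

If $m=0$, then $y<1$, and the inequality follows from $V_{k\ell}\le n$.

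Otherwise, at most $n2^\ell$ copies are taken, so at most $n2^\ell/m$ services are ever exhausted. Agent $i$ could take every member of $O_{i\ell}$ that is never exhausted. By (3) and disjointness, the total value $U$ of the chosen copies satisfies
$$U\ge V_{k\ell}-n/m\ge V_{k\ell}-2n/y.$$
If $y\ge n$, no agent finds a service exhausted, and so $U\ge V_{k\ell}$. Finally, $X_{k\ell}\ge\tau U/(4b_km)\ge\tau U/(4b_kx)$. Combining these bounds proves the lemma. ∎

**Lemma 5 (closing phase).** *There is a deterministic truthful rule that starts with all services free and uses at most $\lceil T/2\rceil$ steps. Its welfare is at least $Tn/(8Q)$ if $T\ge4n\tilde D$, and at least $Tn/(64Q_T)$ otherwise, where $Q_T=n\tilde D(1+s/T)$.*

*Proof.* Suppose first that $T\ge4\tilde D$. Let $a=\min\{n,\lfloor T/(4\tilde D)\rfloor\}$. Join each of the agents $1,\dots,a$ to her first $\min\{s,a\tilde D\}$ services, and split each agent into $\tilde D$ vertices of degree at most $a$.

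This bipartite graph has maximum degree at most $a$. By König's edge-colouring theorem, its edges can be partitioned into $a$ matchings. Each matching is a $\tilde D$-allocation. Play these in $a$ frames, and repeat $\lfloor T/(4a\tilde D)\rfloor$ times. The welfare is at least
$$\frac T{8a\tilde D}\cdot a\min\Big\{1,\frac{a\tilde D}s\Big\}\ge\frac{Tn}{8(n\tilde D+sn/a)}.$$
If $T\ge4n\tilde D$, then $a=n$. Otherwise $a\ge T/(8\tilde D)$. Both bounds follow.

If $T<4\tilde D$, give agent 1 each of her first $\min\{s,\lceil T/2\rceil\}$ services once. The welfare is at least $T/(2(T+s))\ge Tn/(8Q_T)$.

In both cases, each participating agent receives a fixed number of her highest-ranked services a fixed number of times. The rule is therefore truthful. ∎

The components occupy intervals that do not depend on the reports, and each starts with all services free. Utilities add across components, so their concatenation is feasible and truthful. Below, $X=\sum_{k,\ell}X_{k\ell}$.

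### A.7 Proof of Theorem 3

**(i)** Let $\sigma=L\sqrt{Q/d}$. Since $L^2=O(d)$, we have $\sigma=O(\sqrt Q)$.

Suppose $\sigma\ge n$. Let $w$ be the largest power of two not exceeding $T/(2n)$. Apply Lemma 2 to each agent in turn, with $\tilde D$ idle steps after each. This takes $n(w+\tilde D)\le T$ steps and is truthful. Since $w>T/(4n)$, the distortion is at most $16n$.

Suppose $\sigma<n$. Give market $(k,\ell)$ the parameters
$$\tau=\frac{\gamma_kT}{2\Lambda_k},\qquad x=\frac{\gamma_k\sigma}{\Lambda_k}.$$
The budgets sum to at most $T/2$. As $T\ge4\sigma b_k$, we have $y=x$. Lemmas 1 and 4, together with (1), give
$$\mathrm{OPT}\le32\sigma X+\frac{8Tn}\sigma\sum_k\frac{\Lambda_k^2}{\gamma_kb_k}=32\sigma X+O\Big(\frac{TnL^2}{\sigma d}\Big)=32\sigma X+O\Big(\sigma\frac{Tn}Q\Big).$$
By Lemma 5, the welfare is at least $X+Tn/(8Q)$. The distortion is thus $O(\sigma)$. The policy uses only greedy choices and one bipartite edge colouring, so it runs in polynomial time.

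**(ii)** If $\rho\ge n$, use part (i). Otherwise, we fix the random choices of `DSD` by the probabilistic method, which [BCMT22] also use to select permutations.

Fix $D$, and let $P=\lfloor T/(2\tilde D)\rfloor$. Perform $P$ independent runs of `DSD` with horizon $\tilde D$, each followed by $\tilde D$ idle steps.

Fix a report profile and a pair $(i,j)$. The numbers of matches of this pair in the different runs are independent and lie in $[0,\tilde D]$. By the uniform branch and (4), each has mean at least $u/(2s)\ge\tilde D/(4Q)$. By the Chernoff bound, their sum falls below half its mean with probability at most $\exp(-P/(32Q))$.

There are $ns(s!)^n$ combinations of a profile and a pair. For large enough $c_0$, a union bound shows that some outcome of the random choices avoids all these events. Fix such an outcome. It does not depend on the reports, so the resulting deterministic policy is truthful.

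Let $\mathrm{OPT}'$ be the optimum for horizon $\tilde D$. By Theorem 2, the welfare is at least $P\cdot\mathrm{OPT}'/(1280\Phi)$. Cutting $M^*$ into intervals of length at most $\tilde D$ gives $\mathrm{OPT}\le\lceil T/\tilde D\rceil\mathrm{OPT}'\le8P\cdot\mathrm{OPT}'$. The distortion is therefore $O(\Phi)$. ∎

### A.8 Proof of Theorem 4

**Lower bound.** The hypothesis implies $n\ge16$ and $R:=\lceil T/\tilde D\rceil\le n/8$. Take integers $2\le m\le n$ and $1\le\delta\le\tilde D$, and form $g=\lfloor n/m\rfloor$ disjoint groups of $m$ agents.

Every agent ranks a service $z$ first. The members of group $a$ rank a service $j_a$ second, where the $j_a$ are distinct. Service $z$ has delay $\tilde D$, and all other services have delay $\delta$.

Fix the policy's output on these reports. Let $F$ be the set of agents who ever receive $z$, so that $|F|\le R$. Call a group *good* if at most half of its members lie in $F$. At most $2R/m\le n/(4m)\le g/2$ groups are not good. The number $g'$ of good groups is therefore at least $n/(4m)$.

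In each good group $a$, some member outside $F$ receives $j_a$ at most
$$c=\big\lfloor2\lceil T/\delta\rceil/m\big\rfloor$$
times. Select one such member, and give her reward $1/2$ for each of $z$ and $j_a$. All other agents outside $F$ put reward one on $z$, and so obtain nothing.

The agents in $F$ either all put reward one on $z$ or all have uniform rewards. For one of these two choices, their total utility is at most
$$R\min\{1,T/s\}\le\frac{2T}{\tilde D}\cdot\frac{2T}{T+s}=\frac{4Tn}{Q_T}.$$
Serving only the selected agents shows that $\mathrm{OPT}\ge g'\lceil T/\delta\rceil/2$. Hence
$$\frac{\mathrm{SW}}{\mathrm{OPT}}\le\frac c{\lceil T/\delta\rceil}+\frac{32m\delta}{Q_T}.$$

For $\delta=1$ and $m=\min\{n,\lceil\sqrt{Q_T}\rceil\}$, the right side is at most $130/m$. For $\delta=\tilde D$ and $m=2R+1\le n$, we have $c=0$ and $m\delta\le6T$, so it is at most $192T/Q_T$. Together, the two instances give distortion $\Omega(\Psi)$.

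**Upper bound.** There are $J=\sum_k\Lambda_k=O(\log^2(2\tilde D))$ markets. Give each of them $\tau=T/(2J)$ and $x=\min\{n,\sqrt{Q_T}\}$. Consider the last term in Lemma 4.

- If $y=\tau/(2b_k)$, it equals $8Jn$.
- If $y=x=\sqrt{Q_T}$, it is at most $2xTn/Q_T$.
- If $y=x=n$, it may be omitted.

Lemma 1 now gives
$$\mathrm{OPT}\le32JxX+\Big(32J^2\frac{Q_T}T+8Jx\Big)\frac{Tn}{Q_T}.$$
By Lemma 5, the welfare is at least $X+Tn/(64Q_T)$. The distortion is thus $O(J^2\Psi)$. ∎

### A.9 Proof of Theorem 5

Split $S$ into $c=\max\{n,\lceil s/\tilde D\rceil\}$ possibly empty blocks of size at most $\tilde D$. Rotating the blocks among the agents gives $c$ allocations that together match every pair once. Their frames take $2c\tilde D\le2Q$ steps. Exploration therefore fits within $T_0$ steps and leaves all services free.

Let $E$ be the event that, after exploration, every empirical mean differs from its expectation by less than $\Delta_{\min}/2$. Hoeffding's inequality and a union bound give $\Pr[E]\ge1-1/T$. On $E$, every mean-based report is consistent with the true rewards.

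Let $\mathrm{OPT}'\le nT$ be the optimum for horizon $T-T_0$. By Theorem 2, the expected welfare is at least $(1-1/T)\alpha\,\mathrm{OPT}'\ge\alpha(\mathrm{OPT}'-n)$. Since $\mathrm{OPT}\le\mathrm{OPT}'+nT_0$, the regret bound follows.

Reports do not affect exploration. On $E$, universal truthfulness shows that no deviation increases an agent's expected reward afterwards. Outside $E$, she gains at most $T$. Her expected gain is therefore at most $1$. ∎
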